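# Ex-ante Robust Bayes Treatment Choice with an Arbitrary Reduced-Form Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aradillas Fernández, Montiel Olea, Qiu, Stoye and Tinda derive ex-ante $\Gamma$-minimax regret treatment rules under partial identification when the prior on the reduced-form parameter has two symmetric support points. They leave other priors open. We allow an arbitrary prior and obtain three results.

First, the optimal rule is unique and non-randomized unless some rule exactly reproduces the treatment shares that would be chosen without sampling noise. Second, for a scalar signal, we give a necessary and sufficient condition for a threshold rule to be optimal under every prior. Third, consider the external validity problem of Stoye (2012), with bias bound $k$ and standard error $\sigma$. Under every regular continuous prior, as $\sigma\to0$, the unique optimal rule switches between treating nobody and treating everybody $\big(\tfrac32(3/\pi^2)^{1/3}+o(1)\big)(k/\sigma)^{4/3}$ times. We also find the limiting distribution of the switch points.

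## 1 Introduction

Suppose that a planner has only a noisy estimate to go on when deciding whether to adopt a program, and that even a perfect estimate would merely bound the program's effect. She is willing to place a prior on what the data identify, and she guards against the worst case over everything else. If she commits to a rule before seeing the data and measures loss by regret, her criterion is ex-ante $\Gamma$-minimax regret ($\Gamma$-MMR).

Aradillas Fernández, Montiel Olea, Qiu, Stoye and Tinda (2025, Theorem 1; henceforth AMQST) solve this problem for convex, centrosymmetric models and a uniform prior on two points $\pm\bar\mu$. When identification is strong relative to the precision of the data, a threshold rule is uniquely optimal. Otherwise there are infinitely many optimal rules, including smooth randomized ones. Their Appendix E conjectures that other priors behave similarly, with threshold rules under strong identification and possibly randomized rules under weak identification.

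We remove the restrictions on the prior and on the shape of the model. Our findings are the following.

- **Uniqueness without randomization is the typical case.** In any dimension, a randomized rule can be optimal only if sampling noise is costless. With continuous priors and semialgebraic bounds, this happens only in trivial problems, however weak identification is (Theorem 1).
- **For scalar signals, the first half of the conjecture holds in a sharp form.** One monotonicity condition on the identified set is necessary and sufficient for a threshold rule to be optimal under every prior (Theorem 2).
- **Weak identification produces oscillation.** In the leading example of AMQST, with a regular continuous prior, the optimal rule alternates between the two pure actions a number of times that grows like the $2/3$ power of the sample size. We obtain the exact constant and the limiting distribution of the switch points. Neither depends on the prior (Theorem 3).

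The set of priors is that of Giacomini and Kitagawa (2021). The link between ex-ante robust Bayes risk and prior-averaged worst-case risk appears in Giacomini, Kitagawa and Read (2021) and Montiel Olea, Qiu and Stoye (2026a). Aradillas Fernández, Blanchet et al. (2025) approximate ex-ante rules numerically. Christensen, Moon and Schorfheide (2022) study an ex-post criterion, and Lim (2026) and Lim and Park (2026) study dynamic consistency. For minimax regret without a prior, see Manski (2007), Stoye (2012), Yata (2021) and Montiel Olea, Qiu and Stoye (2026a,b).

The exponent $4/3$ is known from a different problem, that of counting the atoms of the capacity-achieving input of an amplitude-constrained Gaussian channel. Abbott and Machta (2019) predicted it. Firdaus, Barletta and Dytso (2026) give a lower bound of that order, and Fan et al. (2026) give an exact counting law; see also the heat-flow analysis in arXiv:2612.10235. Those results concern the maximizer of mutual information, and we do not use them.

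Our proof of Theorem 3 adapts several classical tools:

- Sturm's zero counting (Karlin, 1968; Angenent, 1988) and the path-crossing argument of Karlin and McGregor (1959);
- Markov–Krein representations (Karlin and Studden, 1966);
- complex-analytic bounds on the number of zeros, as in Dytso et al. (2020);
- the sliding method (Berestycki and Nirenberg, 1991).

Section 2 describes the problem, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Framework

### 2.1 Payoffs, Data, and Decision Rules

An action is a treatment probability in $[0,1]$. Welfare is affine in the action, with slope $U(\theta)$ in state $\theta\in\Theta$. The planner observes $Y\sim N(m(\theta),\Sigma)$ in $\mathbb R^n$, where $m$ and the positive definite matrix $\Sigma$ are known. For a reduced-form parameter $\mu\in M:=m(\Theta)$, let $\underline I(\mu)$ and $\overline I(\mu)$ be the infimum and supremum of $\{U(\theta):m(\theta)=\mu\}$.

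A rule is a measurable map $d:\mathbb R^n\to[0,1]$, and rules that agree almost everywhere are identified. A rule is *non-randomized* if it takes values in $\{0,1\}$. With $p_d(\mu):=\mathbb E_\mu[d(Y)]$, expected regret is
$$R(d,\theta)=U(\theta)\big(\mathbf 1\{U(\theta)\ge0\}-p_d(m(\theta))\big).$$

### 2.2 Examples

**Example 1** (Stoye, 2012). Here $Y\sim N(\mu,\sigma^2)$ with $\mu\in\mathbb R$. The effect in the target population is within $k>0$ of $\mu$, so $\underline I(\mu)=\mu-k$ and $\overline I(\mu)=\mu+k$.

**Example 2** (Ishihara and Kitagawa, 2021). The coordinates of $\mu$ are the effects at $n$ study sites. The target effect is within a known distance $k_i$ of $\mu_i$, so $\underline I(\mu)=\max_i(\mu_i-k_i)$ and $\overline I(\mu)=\min_i(\mu_i+k_i)$.

### 2.3 Robust Bayes Optimality

Fix a probability measure $\Pi$ on $M$, and let $\Gamma$ contain all priors under which $m(\theta)\sim\Pi$. A rule is *$\Gamma$-MMR optimal* if it minimizes
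$$V(d):=\sup_{P\in\Gamma}\int R(d,\theta)\,dP(\theta).$$
Put $A:=\max\{\overline I,0\}$ and $B:=\max\{-\underline I,0\}$. We maintain the following assumption.

**Assumption 1.** The bounds $\underline I$ and $\overline I$ are attained by measurable selections of $\theta$. Moreover, $0<A+B<\infty$ on $M$ and $\int(A+B)\,d\Pi<\infty$.

Points with $A+B=0$ generate no regret and can be deleted from $M$. Neither convexity nor symmetry is required.

If $\mu$ were known, the minimax regret action would be $p^o(\mu):=A(\mu)/(A(\mu)+B(\mu))$ (Manski, 2007). Maximizing regret separately at each $\mu$ gives
$$
\begin{aligned}
V(d)&=\int\max\{A(1-p_d),\,Bp_d\}\,d\Pi\\
&=\int\frac{AB}{A+B}\,d\Pi+\int\big[A(p^o-p_d)_++B(p_d-p^o)_+\big]\,d\Pi .
\end{aligned}\tag{2.1}
$$

## 3 Main Results

### 3.1 Uniqueness and Randomization

Call $\Pi$ *matchable* if some rule satisfies $p_d=p^o$ $\Pi$-almost surely. We describe Nature's strategy by the conditional mean $u(\mu)$ of $U(\theta)$ given $\mu$. A measurable $u$ with $-B\le u\le A$ is a *best response* to $d$ if, $\Pi$-almost surely,
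$$u=A\ \text{ where } p_d<p^o\text{ or }B=0,\qquad u=-B\ \text{ where } p_d>p^o\text{ or }A=0 .$$
Let $G_u(y):=\int u(\mu)f(y\mid\mu)\,d\Pi(\mu)$, where $f(\cdot\mid\mu)$ is the $N(\mu,\Sigma)$ density.

**Theorem 1** (Arbitrary priors).

(i) *If $\Pi$ is not matchable, there is exactly one $\Gamma$-MMR optimal rule, and it is non-randomized. It is the only rule $d$ that equals $\mathbf 1\{G_u\ge0\}$ for some best response $u$ to $d$.*

(ii) *If $\Pi$ is matchable, the optimal rules are those with $p_d=p^o$ $\Pi$-almost surely. If $\Pi$ also has finite support, one of them is non-randomized.*

(iii) *Suppose $p^o$ is not $\Pi$-almost surely constant. Then each of the following implies that $\Pi$ is not matchable:*

- *(a) $\Pi\{\underline I\ge0\text{ or }\overline I\le0\}>0$;*
- *(b) $\underline I$ and $\overline I$ are semialgebraic, and $\Pi$ is not singular with respect to Lebesgue measure on $\mathbb R^n$.*

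The regime in which AMQST find many optimal rules is an instance of (ii). Part (iii)(a) shows how fragile that regime is. It disappears once the prior gives any probability to values of $\mu$ that identify the sign of the effect.

Some condition is needed in (iii). Take $n=1$, a normal prior, and $\overline I=1+\underline I=\Phi(\mu/s)$ with $s>\sigma$, where $\Phi$ is the standard normal c.d.f. Then the randomized rule $\Phi(Y/\sqrt{s^2-\sigma^2})$ matches $p^o$.

**Corollary 1.** *In Example 1, every prior with a finite mean admits a non-randomized optimal rule. That rule is the only optimal one unless $\Pi$ is concentrated on finitely many points of $(-k,k)$. In Example 2, the optimal rule is unique and non-randomized whenever $\Pi$ has a density and $p^o$ is not almost surely constant.*

### 3.2 Optimality of Threshold Rules

Let $n=1$ and $\Sigma=\sigma^2$. A *threshold rule* is $d_c:=\mathbf 1\{Y\ge c\}$ with $c\in[-\infty,\infty]$. Define
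$$\zeta(\mu):=\sigma\,\Phi^{-1}\big(p^o(\mu)\big)-\mu\in[-\infty,\infty].$$

**Theorem 2** (Threshold rules). *Every prior satisfying Assumption 1 admits a $\Gamma$-MMR optimal threshold rule if, and only if, $\zeta$ is nondecreasing on $M$.*

For a scalar signal and $\bar\mu>0$, the threshold condition of AMQST can be written as $\zeta(\bar\mu)\ge\zeta(-\bar\mu)$. Theorem 2 says that checking the same inequality for all pairs of points is enough to cover all priors, including asymmetric ones.

**Corollary 2.** *In Example 1, every prior with a finite mean admits an optimal threshold rule if, and only if, $k\le\sigma\sqrt{\pi/2}$.*

Stoye (2012) found the same cutoff for minimax regret without a prior.

### 3.3 The Optimal Rule under Weak Identification

It remains to describe the unique non-randomized rule when $k/\sigma$ is large. A *switch point* of such a rule is a value of $Y$ at which it jumps between $0$ and $1$.

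**Theorem 3** (Number and location of switch points). *In Example 1, fix $k$ and a prior with a finite mean that has a positive Lipschitz density on $[-k',k']$ for some $k'>k$. For small $\sigma$, the unique $\Gamma$-MMR optimal rule equals $0$ on $(-\infty,-k]$, equals $1$ on $[k,\infty)$, and has finitely many switch points. Let $N_\sigma(y)$ count the switch points in $(-\infty,y]$. For every $\xi\in[-1,1]$,*
$$\lim_{\sigma\to0}\Big(\frac\sigma k\Big)^{4/3}N_\sigma(\xi k)=\Big(\frac3{\pi^2}\Big)^{1/3}\int_{-1}^{\xi}(1-|v|)^{1/3}\,dv .$$
*In particular, the total number of switch points is asymptotic to $\frac32(3/\pi^2)^{1/3}(k/\sigma)^{4/3}$.*

The theorem covers all nondegenerate normal priors. By uniqueness, every monotone rule, randomized or not, is strictly suboptimal for small $\sigma$.

The following heuristic explains the formula. Measure $Y$ in standard errors and put $K=k/\sigma$. Suppose the rule is locally a square wave with angular frequency $\omega(x)$. Gaussian smoothing delays the phase of such a wave by about $\omega^2\omega'/2$.

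An equilibrium involves two smoothings: Nature reacts to the smoothed rule, and the planner reacts to Nature's smoothed strategy. Nature also reverses the sign, because she makes treatment harmful where it is overprescribed. The two delays must undo that reversal, so $\omega^2\omega'=\pm\pi$. If $\omega$ vanishes at $\pm K$, then $\omega^3=3\pi(K-|x|)$, and switch points have density $\omega/\pi$.

The proof does not assume that the rule looks like a wave. It compares the rule with explicit waves through a maximum principle for zeros of the heat equation.

## 4 Conclusion

For scalar signals, the threshold regime found under two-point priors extends to all priors. The regime with many optimal rules does not. In Example 1 with a regular continuous prior, precise data lead instead to a single deterministic rule that oscillates, and Theorem 3 describes its oscillation to first order.

The advantage of this rule over the fractional plug-in rule $p^o(Y)$ vanishes as $\sigma\to0$. A planner who values monotonicity may therefore reasonably impose it, but it is a binding constraint. Theorems 2 and 3 concern scalar signals, and we leave open the geometry of the treatment region in higher dimensions.

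## A Proofs of Main Results

### A.1 Proof of Theorem 1

**Statement (i).** Let Nature choose a measurable $\alpha:M\to[0,1]$ with $\alpha=1$ on $\{B=0\}$ and $\alpha=0$ on $\{A=0\}$. With $u=\alpha A-(1-\alpha)B$, define
$$r(d,\alpha):=\int\big[\alpha A(1-p_d)+(1-\alpha)Bp_d\big]d\Pi=\int\alpha A\,d\Pi-\int d(y)G_u(y)\,dy .$$
Then $V(d)=\max_\alpha r(d,\alpha)$, and the maximizers correspond to the best responses $u$.

Both strategy sets are convex and weak\* compact, and $r$ is affine and weak\* continuous in each argument. Sion's minimax theorem therefore gives a saddle point $(d^*,\alpha^*)$. Every optimal rule minimizes $r(\cdot,\alpha^*)$.

If $u^*=0$ almost surely, the definition of a best response forces $p_{d^*}=p^o$ almost surely, so $\Pi$ is matchable. Otherwise $G_{u^*}$ is the Gaussian convolution of a nonzero finite measure. It is real analytic and not identically zero, so its zero set is null. Hence $\mathbf 1\{G_{u^*}\ge0\}$ is the only minimizer of $r(\cdot,\alpha^*)$. Conversely, any pair $(d,u)$ as in the statement is a saddle point, so $d$ is optimal.

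**Statement (ii).** The first claim follows from (2.1), because $p_d<p^o$ implies $A>0$ and $p_d>p^o$ implies $B>0$. For finitely many atomless distributions, every rule has the same expectations as some non-randomized rule (Dvoretzky, Wald and Wolfowitz, 1951). This gives the second claim.

**Statement (iii).** Suppose $p_d=p^o$ almost surely. We show that $p_d$ is constant, contrary to the hypothesis.

Under (a), $p_d(\mu)\in\{0,1\}$ for some $\mu$, so $d$ is constant.

Under (b), the graph of $p^o$ lies in the zero set of a nonzero polynomial $Q$. The function $p_d$ is entire, and $Q(\mu,p_d(\mu))$ vanishes on a set of positive Lebesgue measure. It therefore vanishes on $\mathbb C^n$. Choose $\mu_0\in\mathbb R^n$ at which the leading coefficient of $Q$ in its last argument is nonzero. For $v\in\mathbb R^n$, the entire function $z\mapsto p_d(\mu_0+zv)$ is algebraic, so it has polynomial growth and is a polynomial. It is bounded on $\mathbb R$, so it is constant. ∎

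### A.2 Proof of Corollary 1

In Example 1, only matchable priors need attention. If $\Pi\{|\mu|\ge k\}>0$, the only matching rule is the constant $0$ or the constant $1$. Otherwise $\Pi$ is concentrated on the zeros in $(-k,k)$ of $p_d(\mu)-(\mu+k)/(2k)$. This function is analytic and unbounded on $\mathbb R$, so there are finitely many such zeros, and Theorem 1(ii) applies. Example 2 falls under Theorem 1(iii)(b). ∎

### A.3 Proof of Theorem 2

**"If."** We use the following consequence of the monotone likelihood ratio property (Karlin and Rubin, 1956). Suppose $u\le0$ to the left of some point and $u\ge0$ to its right. Then $G_u(c)\ge0$ implies $G_u\ge0$ on $[c,\infty)$, and $G_u(c)\le0$ implies $G_u\le0$ on $(-\infty,c]$.

For finite $c$, the sign of $p^o-p_{d_c}$ is that of $\zeta+c$. Let $u_c^+$ equal $A$ on $\{\zeta\ge-c\}$ and $-B$ elsewhere. Define $u_c^-$ in the same way using $\{\zeta>-c\}$. By dominated convergence, the right and left derivatives of $c\mapsto V(d_c)$ are $G_{u_c^+}(c)$ and $G_{u_c^-}(c)$. This function is Lipschitz on $\mathbb R$ and continuous on $[-\infty,\infty]$. Let $c$ minimize it.

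Suppose $c$ is finite. Then $G_u(c)=0$ for $u=\alpha u_c^++(1-\alpha)u_c^-$ and some constant $\alpha\in[0,1]$. This $u$ is a best response to $d_c$. On $\{\zeta=-c\}$ it equals
$$(A+B)\big(\Phi((\mu-c)/\sigma)+\alpha-1\big).$$
Since $\zeta$ is nondecreasing, $u$ has the single-crossing form above. Thus $d_c$ and $u$ form a saddle point.

Suppose $c=-\infty$. There are $c_i\to-\infty$ with $G_{u^+_{c_i}}(c_i)\ge0$, and hence $G_{u^+_{c_i}}\ge0$ on $[c_i,\infty)$. The $u^+_{c_i}$ converge pointwise to a best response $u$ to $d\equiv1$. Then $G_u\ge0$ everywhere, so we again have a saddle point. The case $c=\infty$ is symmetric.

**"Only if."** Suppose $\mu_1<\mu_2$ and $\zeta(\mu_1)>\zeta(\mu_2)$, and let $\Pi$ be uniform on these two points.

For finite $c$, put $p_i=p_{d_c}(\mu_i)$, so that $p_1<p_2$. Either $p_1<p^o(\mu_1)$ or $p_2>p^o(\mu_2)$. By (2.1), for small $\varepsilon$, the rule $(1-\varepsilon)d_c+\varepsilon p_2$ improves on $d_c$ in the first case. The rule $(1-\varepsilon)d_c+\varepsilon p_1$ does so in the second.

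Next, $p^o(\mu_1)>0$ and $p^o(\mu_2)<1$. For $d=\mathbf 1\{Y\le c'\}$, we have $p_d(\mu_2)/p_d(\mu_1)\to0$ as $c'\to-\infty$, so $d$ eventually improves on the constant $0$. In the same way, it improves on the constant $1$ as $c'\to\infty$. ∎

### A.4 Proof of Corollary 2

We have $\zeta=-\infty$ for $\mu\le-k$ and $\zeta=\infty$ for $\mu\ge k$. In between, $\zeta'=\sigma/\big(2k\,\Phi'(\Phi^{-1}(p^o))\big)-1$, whose minimum is $\sigma\sqrt{\pi/2}/k-1$. ∎

### A.5 Proof of Theorem 3

Rescale so that the noise variance is $1$. Put $K=k/\sigma$, $K'=k'/\sigma$ and
$$L(x):=\frac{x+K}{2K}.$$
Throughout the appendices, $K$ is large and limits are taken as $K\to\infty$. Positive constants $c,C$ do not depend on $K$. Let $T_t$ denote convolution with the $N(0,t)$ density $\phi_t$. Zeros are counted with multiplicity, and the letter $n$ is now free to denote a count.

#### Step 1: The equilibrium as a pair of heat flows

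Let $\gamma^1$ be Lebesgue measure, and let $\gamma^2$ be $K$ times the rescaled prior. On $[-K',K']$, each has a density $g$ with $c\le g\le C$ and $|g'|\le C/K$. Also $\int(1+|L|)\,d\gamma^2\le CK$.

A *profile* is a signed measure $w=(L-b)\gamma^\iota$, $\iota\in\{1,2\}$, where $b:\mathbb R\to\{0,1\}$ has finitely many jumps. Outside $(-K,K)$ we require $b=\mathbf 1\{x\ge K\}$ if $\iota=1$, and $b=\mathbf 1\{x\le-K\}$ if $\iota=2$. The sign changes of $w$ are those of $L-b$. They lie in $[-K,K]$, and their number is odd.

For every profile and $0<t\le1$,
$$T_tw<0\text{ on }(-\infty,-K],\qquad T_tw>0\text{ on }[K,\infty),\qquad|T_tw(\pm(K+1))|\ge c/K.\tag{A.1}$$
For $\iota=1$, this follows from $T_tw=L-T_tb$. For $\iota=2$, we have $w\ge w_0:=(L-\mathbf 1\{x<K\})\gamma^2$, and $T_tw_0\ge c-O(1/K)$ at $K$ and at $K+1$. Since $w_0$ changes sign only at $K$, positivity extends to $[K,\infty)$ by the monotone likelihood ratio property. The left side is symmetric.

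Let $d^*$ be the unique optimal rule, and put $F:=L-T_1d^*$. This function is analytic and nonzero, so it has finitely many zeros in $[-K,K]$. By Theorem 1, $d^*=\mathbf 1\{T_1\nu\ge0\}$, where $\nu$ is the profile with $\iota=2$ and $b=\mathbf 1\{F<0\}$ on $(-K,K)$.

By (A.1), $d^*$ has the asserted values outside $(-K,K)$ and a finite, odd number $N$ of switch points. Hence $h:=(L-d^*)\gamma^1$ is a profile, with sign changes
$$-K=y_1<y_2<\dots<y_{N+1}<y_{N+2}=K .$$
The sign changes of $T_1h=F$ are those of $\nu$. The sign changes of $T_1\nu$ are the switch points $y_2,\dots,y_{N+1}$. Let $H(x)$ count the switch points in $(-\infty,x]$.

Say that the first $q$ zeros of a profile $w$ are *regular* if there are continuous curves $z_1(t)<\dots<z_q(t)$ on $[0,1]$ with two properties:

- at $t=0$ they are the first $q$ sign changes of $w$;
- for $t>0$ they are the first $q$ zeros of $T_tw$, and these zeros are simple.

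A pair of profiles $(w^1,w^2)$ is a *$q$-cycle* if the first $q$ zeros of both are regular and
$$z^1_j(1)\le z^2_j(0)\quad(j\le q),\qquad z^2_j(1)\le z^1_{j+1}(0)\quad(j<q).\tag{A.2}$$

Follow $T_th$ for $0<t\le1$, and then $T_t\nu$ for $0<t\le1$. By Lemma B.1(a), the number of zeros at any time is at most the number of sign changes at any earlier time. The number of sign changes starts at $N+2$ and ends at $N$. It is constant near the start of each flow and near any time at which all zeros are simple.

Consequently, there is exactly one time with a multiple zero. At that time there are $N+2$ zeros and $N$ sign changes. One zero is double or triple, with $q_-$ simple zeros to its left and $q_+$ to its right, where
$$q_-+q_+\in\{N-1,N\}.$$
By the implicit function theorem, **$(h,\nu)$ is a $q$-cycle with equality in (A.2) for every $q\le q_-$.** Continuity at $t=0$ holds because, for small $t$, $T_tw$ has a zero near each sign change of $w$ and can have no others.

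Exactly one $w\in\{h,\nu\}$ has $N+2$ sign changes while $T_1w$ has $N$. Replace it by the profile $w^\flat$ of Lemma B.2, and call the result the *repaired pair*. Neither flow of this pair loses a sign change, so all its zeros are regular. The interlacing in Lemma B.2 shows that **the repaired pair is a $q$-cycle for every $q\le N$.**

#### Step 2: A maximum principle for cycles

Fix $\bar\kappa>0$. Take $x_0\in[-2K,K]$ and $\omega_0\to\infty$ with $\omega_0\le\log K$. Define
$$\omega(x)^3:=\omega_0^3+\frac{3\bar\kappa}2\Big(x-x_0+\sqrt{(x-x_0)^2+\omega_0^6}\Big),\qquad\kappa:=\omega^2\omega'\in(0,\bar\kappa).\tag{A.3}$$
A *window* is an interval $J=[x_-,x_+]\subset[-K+K^{1/4},K-K^{1/4}]$ on which $\min\{L,1-L\}\ge\omega^{-3}$. Put
$$\psi(x):=\int_{x_-}^x\omega,\qquad\beta_t(x):=\arg\sin\big(\pi L(x+\mathrm i\,\omega(x)t)\big).$$
On $J$ we have $|\beta_t|<\pi/2$. On $[-(1-\rho)K,(1-\rho)K]$, for fixed $\rho>0$, we have $\beta_t=o(1)$.

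Let $D_j(x):=\pi j-\psi(\bar x)$, where $\bar x$ is the point of $J$ nearest to $x$. Given regular zeros $z_1,\dots,z_q$, put $z_0\equiv-\infty$. A pair $(j,t)$ with $0\le j\le q$ is *lateral* if $j=q$ or $z_j(t)\notin(x_-+1,x_+-1)$. In that case $D_j(z_j(t))$ is a *lateral value*. The lateral values of a cycle are those of its two profiles.

**Lemma A.1.** *Fix $\eta>0$. There is a constant $C$ such that the following hold for large $K$, every $q$-cycle and every $1\le i\le q$.*

(a) *If $\kappa-2\beta_1\ge\pi+\eta$ on $J$, some lateral value is at most $D_i(z_i^1(0))+C$.*

(b) *If $\kappa-2\beta_1\le\pi-\eta$ on $J$ and (A.2) holds with equality, some lateral value is at least $D_i(z^1_i(0))-C$.*

Appendix C proves this lemma. Below we write
$$H_*(\xi):=\tfrac34(3/\pi^2)^{1/3}(1+\xi)^{4/3}.$$

#### Step 3: An upper bound of the right order

We first show that, for $w\in\{h,\nu,w^\flat\}$ and all $t\in[0,1]$,
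$$T_tw\text{ has }O(K^{2/3}\log K)\text{ sign changes in }[K-K^{1/3},\infty).\tag{A.4}$$
By Lemma B.3(a) at $t=1$ and by Lemma B.2, each of these profiles has $O(K^{2/3})$ sign changes in $(K-2K^{1/3},\infty)$. Lemma B.3(b) then gives (A.4) for $t\le c/\log K$, and Lemma B.3(a) gives it for larger $t$.

Fix $\varepsilon\in(0,1)$ and choose
$$\bar\kappa=3\pi,\qquad x_0=-(1+\varepsilon)K,\qquad\omega_0=\log K,\qquad J=[-K+K^{1/4},K-K^{1/4}].$$
On $[-K,K]$ we have $\kappa=\bar\kappa+o(1)$ and
$$\omega=(1+o(1))\big(3\bar\kappa(x-x_0)\big)^{1/3}\ge(\varepsilon K)^{1/3}.$$
So $J$ is a window, and Lemma A.1(a) applies to the repaired pair.

Let $i$ be the first index with $z^1_i(0)>-K+\rho K^{1/3}$. It exists by Lemma B.4. By Lemma B.3(a), $i\le C\rho^2K^{2/3}$ for large $K$, with $C$ independent of $\rho$. For small fixed $\rho$, it follows that $D_i(z^1_i(0))\le-cK^{2/3}$.

Lateral values with $z_j(t)\le x_-+1$ are at least $-CK^{1/3}$. Therefore, for every $q\in[i,N]$, one of the two flows has a pair $(j,t)$ with
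$$D_j(z_j(t))<0\quad\text{and}\quad\big(j=q\ \text{ or }\ z_j(t)\ge x_+-1\big).\tag{A.5}$$
Taking $q=N$ and using (A.4) gives $N=O(K^{4/3})$.

We may now use Lemma B.3(b) with $R=K^{3/4}$ at every location. No flow loses more than two sign changes. So the $j$th sign change of $T_tw$ lies between the $j$th sign change of $w$ minus $R$ and the $(j+2)$th plus $R$, where a missing sign change is read as $K$. By Lemma B.4, $\max_j(y_{j+1}-y_j)=o(K)$. Applying these facts to $h$, then $\nu$, then $w^\flat$, we find that all their regular zeros satisfy
$$z_j(t)=y_j+o(K)\quad\text{uniformly in }j\text{ and }t.\tag{A.6}$$

Fix $\xi\in(-1,1)$ and take $q=H(\xi K)$, which exceeds $i$ by Lemma B.4. By (A.6), only $j=q$ is possible in (A.5). Hence
$$\pi H(\xi K)\le\psi(\xi K)+o(K^{4/3}).\tag{A.7}$$
Letting $\varepsilon\downarrow0$ yields $\limsup K^{-4/3}H(\xi K)\le3^{1/3}H_*(\xi)$.

#### Step 4: The sharp upper bound

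Keep $x_0$ and $\omega_0$, but take $\bar\kappa=\pi+\varepsilon$ and $J=[-(1-\rho)K,(1-\rho)K]$. Now $\beta_1=o(1)$, so Lemma A.1(a) applies again. For $i=H(-(1-2\rho)K)$, Step 3 and (A.6) give
$$D_i(z^1_i(0))\le\big(C\rho^{4/3}-\varepsilon^{1/3}\rho+o(1)\big)K^{4/3},$$
with an absolute constant $C$. For small fixed $\rho$, this is at most $-cK^{4/3}$.

As before, (A.5) and then (A.7) follow for $|\xi|<1-2\rho$, now with the new $\psi$. Let $\rho\downarrow0$ and then $\varepsilon\downarrow0$. The same argument applies to the problem reflected through the origin. For $\xi\in(-1,1)$ we obtain
$$\limsup\frac{H(\xi K)}{K^{4/3}}\le H_*(\xi),\qquad\limsup\frac{N-H(\xi K)}{K^{4/3}}\le H_*(-\xi).\tag{A.8}$$

#### Step 5: The lower bound

Pass to a subsequence along which $y_{q_-+1}/K\to\xi_*\in[-1,1]$. Fix $\xi\in(-1,\xi_*)$, if there is one, and put $q=H(\xi K)$. Then $q\le q_-$ for large $K$.

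For small $\rho$, keep $J$ from Step 4 and choose
$$\bar\kappa=\pi-\varepsilon,\qquad x_0=-(1-3\rho)K,\qquad\omega_0=\min\{(\Delta/K)^{1/2},\log K\},$$
where $\Delta:=H(x_0)-H(-(1-2\rho)K)$. Lemma B.4 gives $\Delta/K\to\infty$. Thus $J$ is a window and $\psi(x_0)\le C\omega_0K=o(\Delta)$.

Apply Lemma A.1(b) to $(h,\nu)$ with $i=H(x_0)$. We have $D_i(y_i)\ge\pi i-o(\Delta)$. By (A.6), lateral values with $z_j(t)\le x_-+1$ are at most $\pi(i-\Delta)$, and no curve with $j\le q$ reaches $x_+-1$. The lateral value supplied by the lemma must therefore have $j=q$, and it is nonnegative. Hence
$$\pi H(\xi K)\ge\psi(\xi K)-o(K^{4/3}).$$
Since $\omega^3\ge3\bar\kappa(x-x_0)$, letting $\rho,\varepsilon\downarrow0$ gives
$$\liminf K^{-4/3}H(\xi K)\ge H_*(\xi)\qquad(-1<\xi<\xi_*).$$
Because $q_-+q_+\in\{N-1,N\}$, the reflected argument gives
$$\liminf K^{-4/3}\big(N-H(\xi K)\big)\ge H_*(-\xi)\qquad(\xi_*<\xi<1).$$
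Combining these bounds with (A.8) at $\xi=0$,
$$H_*(\xi_*)+H_*(-\xi_*)\le\liminf K^{-4/3}N\le\limsup K^{-4/3}N\le2H_*(0).$$
Strict convexity of $H_*$ forces $\xi_*=0$, whatever the subsequence. The upper and lower bounds therefore agree for $0<|\xi|<1$, and $K^{-4/3}N\to2H_*(0)$. Monotonicity in $\xi$ covers $\xi\in\{-1,0,1\}$. ∎

## B Technical Lemmas on Counting Zeros

The first lemma collects classical facts in the form we need. Initial data are signed measures of at most exponential growth.

**Lemma B.1.** *Let $v(\cdot,t)=T_tw$ with $w\ne0$.*

(a) *Let $P$ be a monic polynomial of degree $n$ with real roots. If $T_tw$ has more than $n$ zeros in an interval, then $T_t[Pw]$ has a zero in that interval. In particular, if $w$ has $n$ sign changes, then $T_tw$ has at most $n$ real zeros.*

(b) *If $t_1>0$ and $v(\cdot,t_1)$ has a zero of multiplicity $n$ at $x$, then $v(\cdot,t)$ has $n$ sign changes that tend to $x$ as $t\uparrow t_1$.*

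(c) *Let $a_-,a_+$ be continuous on $[t_0,t_1]$. For $t>t_0$, assume $a_-(t)<a_+(t)$ and $v(a_-(t),t)>0>v(a_+(t),t)$. If $t_0=0$, assume that $w$ has a bounded, piecewise continuous density $v(\cdot,0)$ near $[a_-(0),a_+(0)]$. Suppose that on the possibly empty interval $(a_-(t_0),a_+(t_0))$, the function $v(\cdot,t_0)$ is nonnegative to the left of some point and nonpositive to its right. Then $v(\cdot,t_1)$ has exactly one zero in $(a_-(t_1),a_+(t_1))$, and it is simple.*

*Proof.* (a) Apply Rolle's theorem $n$ times, using
$$T_t[(\cdot-y)w](x)=t\,e^{-(x-y)^2/2t}\,\partial_x\big(e^{(x-y)^2/2t}\,T_tw(x)\big).$$
For the second claim, place the roots of $P$ at the sign changes of $w$.

(b) Expand $v$ in a Taylor series and use $v_t=v_{xx}/2$. As $\epsilon\downarrow0$, the function $z\mapsto\epsilon^{-n/2}v(x+\sqrt\epsilon z,t_1-\epsilon)$ converges to a nonzero multiple of the $n$th Hermite polynomial, which has $n$ simple real roots.

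(c) Suppose $x_1<x_2$ lie between the curves at a time $t>t_0$, with $v(x_1,t)<0<v(x_2,t)$. Run a Brownian motion backward in time from $(x_1,t)$. Stop it when it meets $\{v=0\}$, either curve, or time $t_0$. Along this path, $v$ is a bounded martingale with negative mean.

Hence there is a continuous path on which $v<0$ and which ends either on $a_+$ or in the negative part of the initial interval. Here we use that Brownian motion almost surely avoids any given finite set at time $t_0$. Likewise, there is a path from $(x_2,t)$ on which $v>0$ and which ends either on $a_-$ or in the positive part of the initial interval. By the intermediate value theorem the two paths meet, which is impossible.

So there is exactly one sign change between the curves at every time $t>t_0$. By (b), there is no multiple zero. ∎

**Lemma B.2.** *Let $w$ be a profile with sign changes $\eta_1<\dots<\eta_{N+2}$, and let $T_1w$ vanish at $a_1<\dots<a_N$. There is a profile $w^\flat$ with the same $\iota$ and exactly $N$ sign changes $\eta^\flat_j$ such that $T_1w^\flat(a_j)=0$ and $\eta_j<\eta_j^\flat<\eta_{j+2}$ for all $j\le N$.*

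*Proof.* Write $w=(L-b)\gamma$ and fix $a_0>a_N$. For measurable $b':(-K,K)\to[0,1]$, consider the moments $\int_{-K}^K b'\phi_1(\cdot-a_j)\,d\gamma$, $j=0,\dots,N$. They range over a compact convex set. Let $b^\flat$ minimize the zeroth moment subject to sharing the other $N$ moments with $b$.

By the separation theorem, $b^\flat$ minimizes $\int b'Q\,d\gamma$ for some nonzero $Q=\sum_jc_j\phi_1(\cdot-a_j)$ with $c_0\ge0$. By Lemma B.1(a), $Q$ has at most $N$ zeros, and at most $N-1$ if $c_0=0$. Thus $b^\flat=\mathbf 1\{Q<0\}$. Extend $b^\flat$ by $b$ outside $(-K,K)$ and set $w^\flat=(L-b^\flat)\gamma$.

This profile has the sign of $Q$ on $(-K,K)$. It has at least $N$ sign changes, because $T_1w^\flat$ vanishes at $a_1,\dots,a_N$. Both $N$ and the number of its sign changes are odd. So it can have more than $N$ only if $Q$ has $N$ zeros in $(-K,K)$ and is negative after the last one. But $N$ zeros require $c_0>0$, which makes $Q$ positive near $+\infty$. Hence $w^\flat$ has exactly $N$ sign changes.

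The nonzero measure $w-w^\flat=(b^\flat-b)\gamma$ also has at least $N$ sign changes. So there are points $s_0<\dots<s_N$ in $(-K,K)$ at which $w$ and $w^\flat$ have opposite signs, each alternating. It follows that $s_{j-1}<\eta_j^\flat<s_j$, and that $w$ is positive at $s_0$ and negative at $s_N$. Therefore $\eta_{j+1}<s_j<\eta_{j+2}$, which gives the interlacing. ∎

**Lemma B.3.** *There is a constant $C$, depending only on $k$, $k'$ and $\Pi$, such that the following statements and their mirror images hold for every profile $w$ and $0<t\le1$.*

(a) *For $1\le R\le\sqrt K$, the function $T_tw$ has at most $C(R^2/t+\log K)$ zeros in $[K-R,\infty)$.*

(b) *Suppose $w$ has $n$ sign changes in $(a,\infty)$, $R\ge2$, and $R^2\ge Ct(n+1)\log K$. Then $T_tw$ has at most $n$ zeros in $[a+R,\infty)$.*

*Proof.* (a) For $|x|\le(K+K')/2$,
$$|T_tw(x+\mathrm iv)|\le e^{v^2/2t}\,T_t|w|(x)\le Ce^{v^2/2t}.$$
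Use (A.1) and Jensen's formula on the discs with center $K+1$ and radii $R+1$ and $2R+2$.

(b) By (A.1) and Lemma B.1(a), we may assume $-K\le a<a+R\le K$. Let $P$ be monic with roots at the $n$ sign changes, so that $Pw\ge0$ on $(a,\infty)$. By Lemma B.1(a), it suffices to show $T_t[Pw](x)>0$ for $x\in[a+R,K]$.

On $[x,x+1]$, the density of $|w|$ at $y$ is at least $c|y^2-K^2|/K^2$. By the Korkin–Zolotarev inequality, a monic polynomial of degree $r$ has $L^1$ norm at least $4^{-r}$ on any unit interval. So $[x,x+1]$ contributes at least $c\,\phi_t(1)K^{-2}4^{-n}$ to $T_t[Pw](x)$.

The contribution of $(-\infty,a]$ is at most, in absolute value,
$$C\sum_{i\ge0}\phi_t(R+i)(3K+i)^{n+1}\le C\phi_t(R)(3K)^{n+1}\sum_{i\ge0}e^{\,i(n+1)/(3K)-iR/t}.$$
The last sum is bounded, because $R/t\ge\max\{2,(n+1)/K\}$. Finally, $\phi_t(1)/\phi_t(R)\ge e^{3R^2/8t}$. So the positive contribution dominates if the constant in the hypothesis is large enough. ∎

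**Lemma B.4.** *For fixed $-1<\xi<\xi'<1$, we have $\big(H(\xi'K)-H(\xi K)\big)/K\to\infty$.*

*Proof.* In the original units, the rule $d=p^o(Y)$ satisfies $|p_d-p^o|\le\sigma/(2k)$. So the last integral in (2.1) tends to zero for this rule, and hence for $d^*$. After rescaling, this gives $\int_{\xi K}^{\xi'K}|F|=o(K)$.

Fix $n$. We claim that there is $\eta>0$ such that, for large $K$, $\int|F|\ge\eta$ over every unit subinterval of $[\xi K,\xi'K]$ with at most $n$ switch points. Otherwise, translate a sequence of counterexamples to $[0,1]$. Along a subsequence, $L$ tends to a constant $l\in(0,1)$, and the rules converge weak\* to a limit $d_\infty$ that is $\{0,1\}$-valued on $[0,1]$. Then $T_1d_\infty=l$ on $[0,1]$, and by analyticity on $\mathbb R$. Injectivity of $T_1$ gives $d_\infty=l$, a contradiction.

Thus, in a partition into unit intervals, all but $o(K)$ contain more than $n$ switch points. Since $n$ is arbitrary, the lemma follows. ∎

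## C Technical Lemmas on Comparing Zero Curves

This appendix proves Lemma A.1, in the notation of Step 2 of Section A.5. All estimates are uniform in $x\in J$, in $t$, and in the phase shift $s$ introduced below.

The branch points of the square root in (A.3) are at distance at least $c\,\omega(x)^3$ from any real $x$. Within half that distance, $\omega^3$ has a bounded derivative. So $\psi$ is analytic on a disc of radius $c'\omega(x)^3$ around $x$, and on that disc
$$|\psi''|\le C\omega(x)^{-2},\qquad|\psi'''|\le C\omega(x)^{-5}.\tag{C.1}$$

Fix $\delta\in(0,1/2)$ and $\ell\in\{L,1-L\}$, and put $\ell_\delta=\delta+(1-2\delta)\ell$. Define
$$E_t(x):=\frac2\pi\big|\sin\pi L(x+\mathrm i\omega t)\big|\,e^{-\omega^2t/2},\qquad\Psi_t:=\psi-\frac{\kappa t^2}2+\beta_t,\qquad\chi:=E_1\cos\pi\ell_\delta .$$
On $\mathbb R$ we have $E_1=o(1)$ and $(\log E_1)'=O(1/\omega+1/K)=o(1)$. On $J$ we have
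$$\Psi_t'=\omega+o(1),\qquad|\Psi_t-\psi|\le(\bar\kappa+\pi)/2,\qquad\chi=o(\min\{L,1-L\}).$$

For $s\in\mathbb R$, define the comparison wave
$$b_s:=\Big\lfloor\frac{\psi+s+\pi(L-\chi)}{2\pi}\Big\rfloor-\Big\lfloor\frac{\psi+s-\pi(L-\chi)}{2\pi}\Big\rfloor,\qquad v_s(\cdot,t):=T_t(L-b_s).$$
The function $L-b_s$ is bounded. On and near $J$, $b_s$ is almost everywhere the indicator of $\{\operatorname{dist}(\psi+s,2\pi\mathbb Z)<\pi(L-\chi)\}$. The small correction $\chi$ controls the share of points at which $v_s(\cdot,1)$ is negative.

**Lemma C.1.** *For large $K$ and $x\in J$:*

(a) *If $t\in[0,1]$ and $\Psi_t(x)+s=j\pi$ with $j\in\mathbb Z$, then $(-1)^jv_s(x,t)<0$.*

(b) $v_s(x,1)=E_1(x)\big[\cos\pi\ell_\delta(x)-\cos(\Psi_1(x)+s)+o(1)\big]$.

*Proof.* Write $\omega=\omega(x)$ and $\tau=\omega^2t$. The case $t=0$ is immediate.

**Step 1: The uncorrected wave, for $\tau\ge1$.** Since $E_t\ge c\,\omega^{-3}e^{-\omega^2/2}$, errors of size $O(e^{-\omega^4/3})$ are $o(E_t)$. We may therefore restrict the convolution to $|y-x|\le\omega^2$.

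Let $b^0_s$ be $b_s$ with $\chi$ replaced by $0$. The Fourier series of the fractional part gives, with bounded partial sums,
$$L-b_s^0=-\sum_{r\ge1}\frac2{\pi r}\sin(\pi rL)\operatorname{Re}e^{\mathrm ir(\psi+s)}.$$
In the $r$th integral, move the contour to $\operatorname{Im}y=\omega t$ if $r=1$, and to $\operatorname{Im}y=2\omega t$ if $r\ge2$. By (C.1), $\operatorname{Im}\psi(y)\ge0.99\,\omega\operatorname{Im}y$ on these rectangles. So the vertical sides contribute $O(r^{-2}e^{-\omega^4/3})$.

For $r=1$, put $y=x+z+\mathrm i\omega t$ with $z$ real. Taylor's theorem and (C.1) give
$$\phi_t(y-x)e^{\mathrm i\psi(y)}=\phi_t(z)\exp\Big(\mathrm i\psi(x)-\frac\tau2-\frac{\mathrm i\kappa(x)t^2}2+O\Big(\frac{1+z^2}\omega\Big)\Big).$$
Also $\sin\pi L(y)=\big(1+O(|z|K^{-1/4})\big)\sin\pi L(x+\mathrm i\omega t)$. The first term of the series therefore contributes $-E_t[\cos(\Psi_t+s)+o(1)]$.

For $r\ge2$, the shift multiplies the modulus of the kernel by $e^{2\tau}$. Use $|\sin ra|\le r|\sin a|e^{r|\operatorname{Im}a|}$ and
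$$|\sin\pi L(x+z+2\mathrm i\omega t)|\le C(1+|z|)\,|\sin\pi L(x+\mathrm i\omega t)|.$$
The $r$th term is then at most $CE_te^{2.5\tau-1.9r\tau}$. Summing over $r$,
$$T_t(L-b^0_s)(x)=-E_t\big[\cos(\Psi_t+s)+o(1)+O(e^{-\tau})\big].\tag{C.2}$$

**Step 2: The correction, for $\tau\ge1$.** The difference $b_s^0-b_s$ is a sum of pulses of height $\pm1$, one adjacent to each jump $y$ of $b^0_s$. The pulse at $y$ has integral $\frac{\pi}{\omega(y)}\big(\chi(y)+o(E_1(y))\big)$. The jumps form two families, each with spacing $(1+o(1))2\pi/\omega(y)$.

Hence $T_t(b_s^0-b_s)(x)$ is a Riemann sum with mesh $O(1/\omega)=O(\sqrt t)$. Since $(\log E_1)'=o(1)$, this sum is $O(E_1(x))$. For $t\ge1/2$, it equals $\chi(x)+o(E_1(x))$. Together with (C.2), this proves (b).

For $t\le1/2$ we have $E_1=o(E_t)$. For $t\ge1/2$ we have $E_1\le E_t$, so $|\chi|\le E_t\cos\pi\delta$. Thus (C.2) proves (a) whenever $\tau\ge\tau_1$, for a sufficiently large constant $\tau_1$.

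**Step 3: The case $0<\tau\le\tau_1$.** Assume $L(x)\le1/2$. Otherwise replace $(b_s,L,s,j)$ by $(1-b_s,1-L,s+\pi,j+1)$.

Let $X=x+\sqrt tZ$ with $Z$ standard normal. The hypothesis of (a) gives $\psi(x)+s-j\pi=O(\omega t)$. On $|Z|\le\sqrt\omega$ we therefore have
$$\frac{\psi(X)+s-j\pi}{\sqrt\tau}=Z+O(1/\omega),$$
and the derivative of the left side in $Z$ is $1+o(1)$. On this range, the left side has density $(1+o(1))\phi_1$, and $L(X)-\chi(X)=(1+o(1))L(x)$. The omitted tails contribute $o(\omega^{-3})=o(L(x))$.

Define $P_j(\tau,l):=\mathbb P\{\operatorname{dist}(j\pi+\sqrt\tau Z,2\pi\mathbb Z)<\pi l\}$. For each fixed $\epsilon>0$ and large $K$, the value $T_tb_s(x)$ lies between the two numbers
$$(1\pm\epsilon)\,P_j\big(\tau,(1\pm\epsilon)L(x)\big)\pm\epsilon L(x).$$
The wrapped normal density is strictly decreasing on $[0,\pi]$. Hence, for $l\le2/3$,
$$\frac{P_j(\tau,l)}l\ge\tfrac32P_0(\tau,\tfrac23)>1\quad(j\text{ even}),\qquad\frac{P_j(\tau,l)}l\le\tfrac32P_1(\tau,\tfrac23)<1\quad(j\text{ odd}).$$
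The two middle quantities are continuous in $\tau$ and tend to $3/2$ and $0$ as $\tau\downarrow0$. They are thus bounded away from $1$ on $(0,\tau_1]$. Since $v_s=L-T_tb_s$, taking $\epsilon$ small proves (a). ∎

For the next lemma, define on $J$
$$S_j^\ell(x):=2\pi\lfloor j/2\rfloor-(-1)^j\pi\ell(x)-\psi(x).$$
This function is decreasing in $x$, and
$$|S_j^\ell-D_j|\le\pi,\qquad S^L_{j+1}=S_j^{1-L}+\pi.\tag{C.3}$$

**Lemma C.2.** *There is a constant $C_0$ with the following property for large $K$. Let $w$ be a profile whose first $q$ zeros are regular, and let $\ell\in\{L,1-L\}$. Suppose $D_i(z_i(0))$ is smaller than every lateral value by at least $C_0$. Then there is a non-lateral pair $(j,1)$ such that, at $x=z_j(1)$,*
$$S_j^\ell(x)+\frac{\kappa(x)}2-\beta_1(x)\le S_i^L(z_i(0))+o(1).$$
*The same statement holds with "larger" in place of "smaller" and the inequality reversed.*

*Proof.* **Step 1: Comparison curves.** By Lemmas C.1(a) and B.1(c), $v_s(\cdot,t)$ has exactly one zero between the curves $\Psi_t+s=(j-1)\pi$ and $\Psi_t+s=j\pi$, whenever these curves stay in $J$. That zero is simple. It is jointly continuous in $(t,s)$ and starts at a jump of $b_s$.

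Let $g$ be the density of the measure $\gamma^\iota$ underlying $w$. Choose $\lambda=C/K$ with $C$ so large that $\varrho(x):=g(x)e^{-\lambda x}$ satisfies $(\log\varrho)'\le-1/K$ on $[-K,K]$. Put $\tilde w_s=e^{\lambda x}(L-b_s)$. Then
$$T_t\tilde w_s(x)=e^{\lambda x+\lambda^2t/2}\,v_s(x+\lambda t,t).$$
Let $\tilde z_j(t;s)$ be the corresponding zero of $T_t\tilde w_s$. Its sign change has the same orientation as that of $z_j$.

Let $J'=[x_-+\frac12,x_+-\frac12]$. For $x\in J'$ and $s=D_j(x)+O(1)$, the curve $\tilde z_j(\cdot;s)$ is defined and stays within $o(1)$ of $x$. As $s$ increases through $D_j(x)+[-C_1,C_1]$, with $C_1=\bar\kappa+2\pi$, the point $\tilde z_j(t;s)$ passes from the right of $x$ to its left. It cannot equal $x$ for any other $s$.

Since $\lambda\omega=o(1)$, the definition of $b_s$ and Lemma C.1(b) give
$$
\begin{aligned}
\tilde z_j(0;s)=x&\ \Longrightarrow\ s=S^L_j(x)+o(1),\\
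\tilde z_j(1;s)=x&\ \Longrightarrow\ \big|s-S_j^\ell(x)-\kappa(x)/2+\beta_1(x)\big|\le\pi\delta+o(1).
\end{aligned}\tag{C.4}
$$

**Step 2: Sliding.** Call $(j,t,s)$ a *contact* if $1\le j\le q$ and $z_j(t)=\tilde z_j(t;s)\in J'$. The set of contacts is compact, and it contains a triple $(i,0,s)$. Let $s_*$ be the smallest value of $s$ among contacts. By (C.4),
$$s_*\le S_i^L(z_i(0))+o(1).$$
Among contacts with $s=s_*$, choose $(j,t_*,s_*)$ with the smallest time. If $C_0$ is large enough, depending only on $\bar\kappa$, then $(j,t_*)$ is not lateral. In particular, $j<q$. From now on we drop $s_*$ from the notation.

We claim that
$$z_r(t)\le\tilde z_r(t)\quad\text{for all }t\in[0,1]\text{ and }r\in\{j-1,j,j+1\},\tag{C.5}$$
with strict inequality for $t<t_*$.

The three curves $\tilde z_r$ stay in the interior of $J'$. If $z_r(t)\in J'$ and $z_r(t)>\tilde z_r(t)$, lowering $s$ would produce a contact below $s_*$. By continuity, either (C.5) holds for $r$, or $z_r$ lies to the right of $J'$ at all times. The latter is impossible for $r\le j$. For $r=j+1$, it would give a lateral value of at most $D_j(z_j(t_*))+\pi$, which the choice of $C_0$ excludes. Strictness follows from the minimality of $t_*$.

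We now show that $t_*=1$. The first assertion then follows from (C.4), because $\delta$ is arbitrary.

**Step 3: $t_*\ne0$.** Suppose $z_j(0)=\tilde z_j(0)=y$. Near $y$ we then have $w=\varrho\tilde w$. Say that both change from negative to positive at $y$; the other orientation is handled by changing all signs. For this fixed $K$, there is $c_K>0$ with
$$w(x)-\varrho(y)\tilde w(x)\le-c_K|x-y|\quad\text{near }y.$$
So $T_t[w-\varrho(y)\tilde w]\le-c_K'\sqrt t+o(\sqrt t)$ near $y$ as $t\downarrow0$. In particular, $T_tw(\tilde z_j(t))<0$ for small $t>0$. This means $z_j(t)>\tilde z_j(t)$, contrary to (C.5).

**Step 4: $t_*\notin(0,1)$.** Suppose otherwise. By (C.5), the smooth curves $z_j$ and $\tilde z_j$ are tangent at $t_*$. Choose $c_*>0$ so that $v:=T_t(w-c_*\tilde w)$ has $v_x=0$ at the contact point. There $v=0$, and tangency gives $v_t=0$, hence $v_{xx}=0$.

For $t$ slightly below $t_*$, $v$ has no zero on $[z_j(t),\tilde z_j(t)]$. Indeed, $T_tw$ and $-T_t\tilde w$ have the same weak sign there and no common zero. In particular, $v$ is not identically zero. By Lemma B.1(b), $v(\cdot,t)$ has at least three sign changes in $\mathcal I_{j-1}(t)\cup\mathcal I_j(t)$, where
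$$\mathcal I_r(t):=\big(\tilde z_r(t),\,z_{r+1}(t)\big).$$

Fix $r\in\{j-1,j\}$. Whenever $t<t_*$ and $\mathcal I_r(t)$ is nonempty, (C.5) gives
$$z_r<\tilde z_r<z_{r+1}<\tilde z_{r+1}.$$
Thus $T_tw$ and $T_t\tilde w$ have the same sign on $\mathcal I_r(t)$, say positive. Then $v$ is positive at the left end of this interval and negative at the right end.

Follow the interval backward until it collapses or time $0$ is reached. On $\mathcal I_r(0)$, the initial value of $v$ is $(\varrho-c_*)\tilde w$, with $\tilde w>0$ and $\varrho$ decreasing. In either case, Lemma B.1(c) shows that $v(\cdot,t)$ has exactly one zero in $\mathcal I_r(t)$. The two intervals thus contain only two zeros, a contradiction.

For the reversed statement, take $\lambda=-C/K$, so that $\varrho$ is increasing, and let $s_*$ be the largest contact value. Then (C.5) holds in reverse. Here the alternative to exclude is that $z_{j-1}$ stays to the left of $J'$, which includes the case $j=1$. It would give a lateral value of at least $D_j(z_j(t_*))-\pi$, contrary to the choice of $C_0$. Steps 3 and 4 then apply with left and right interchanged. ∎

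**Proof of Lemma A.1.** Suppose (a) fails for a sufficiently large constant $C$. Among the indices $i\le q$ with $z^1_i(0)\in J$, choose one that minimizes $S_i^L(z_i^1(0))$, and call the minimum $S_*$. By (C.3), we may assume that every lateral value exceeds $S_*+C_0+2\pi$.

Apply Lemma C.2 to $w^1$ with $\ell=L$. It gives a non-lateral pair $(j,1)$ with
$$S^L_j(z^1_j(1))\le S_*-\frac{\pi+\eta}2+o(1).$$
By (A.2), $z_j^2(0)\ge z^1_j(1)$, so $D_j(z^2_j(0))\le S_*+\pi$. This is not a lateral value, so $z_j^2(0)\in J$. Since $S^L_j$ is decreasing, the displayed bound also holds at $z_j^2(0)$.

Now apply Lemma C.2 to $w^2$ with $\ell=1-L$. It gives $r<q$ with
$$S_r^{1-L}(z_r^2(1))\le S_*-\pi-\eta+o(1).$$
By (A.2), $z^1_{r+1}(0)\ge z_r^2(1)$. The same reasoning and (C.3) show that $z^1_{r+1}(0)\in J$ and
$$S^L_{r+1}\big(z^1_{r+1}(0)\big)\le S_*-\eta+o(1).$$
This contradicts the definition of $S_*$ and proves (a).

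For (b), let $S_*$ be the maximum instead, and apply the reversed form of Lemma C.2 twice. Equality in (A.2) then yields $S^L_{r+1}(z^1_{r+1}(0))\ge S_*+\eta-o(1)$, again a contradiction. ∎
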